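# The least favourable noise for estimating the mean of a Vasicek model driven by a general Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the long-run mean of a continuously observed Vasicek model with mean reversion $k>0$ can be estimated. The Gaussian noise has covariance density $C_\beta|t-s|^{2\beta-2}+\Psi(t,s)$, where $\Psi$ is unknown, $|\Psi(t,s)|\le C'_\beta(ts)^{\beta-1}$, and $\beta\in(1/2,1)$ and $C_\beta,C'_\beta>0$ are known. On bounded intervals of means, the minimax mean squared error is asymptotic to $Vk^{-2}T^{2\beta-2}$, with an explicit constant $V$. It is attained by a weighted mean that discards an initial fraction of the data, and not by the sample mean. Exactly one noise in the class is least favourable at every horizon, and it is self-similar. The same constant gives the best guaranteed almost sure rate, apart from a null set of means. Finally, no single estimator has a limit law at the rate $T^{1-\beta}$ for all means and all noises in the class.

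## 1 Introduction

This paper concerns the estimation of the long-run mean $\mu$ in the model of Vasicek (1977),
$$dX_t=k(\mu-X_t)\,dt+dG_t,\qquad X_0=0,\quad k>0, \tag{1.1}$$
from one trajectory observed on $[0,T]$. The noise $G$ is Gaussian, and its covariance is only partly known.

For fractional Brownian noise the problem is well understood. Xiao and Yu (2019) studied moment and least squares estimators, Tanaka et al. (2020) studied maximum likelihood, and Douissi (2026) obtained Berry–Esséen bounds. Chiba and Takabatake (2022) proved efficiency results for Hurst index below $1/2$. For stationary long-memory data the sample mean is almost as good as the best linear unbiased estimator; see Adenstedt (1974), Samarov and Taqqu (1988) and Ginovyan (2026).

Pei (2020) considered the much larger class of noises introduced by Chen and Zhou (2021). We state their condition in the integrated form in which both papers use it.

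**Assumption 1.1.** The process $G$ is continuous, centered and Gaussian, and $\mathbb E[G_tG_s]=\int_0^t\int_0^s\rho(u,v)\,dv\,du$, where
$$\rho(t,s)=C_\beta|t-s|^{2\beta-2}+\Psi(t,s),\qquad |\Psi(t,s)|\le C'_\beta(ts)^{\beta-1},$$
and $\Psi$ is symmetric and measurable.

Throughout, $\beta\in(1/2,1)$, $C_\beta>0$ and $C'_\beta>0$ are fixed and known, and $\mathcal G$ is the class of all such noises. An *estimator* $\bar\mu_T$ is a measurable function of $(X_t)_{t\le T}$. In our lower bounds it may also depend on $k$.

Pei (2020) proved strong consistency of the sample mean $\hat\mu_T=T^{-1}\int_0^TX_t\,dt$ and stated that $T^{1-\beta}(\hat\mu_T-\mu)$ tends in law to $N(0,k^{-2})$. Chen and Cheng (2022) state this limit, and give a rate for it, under the added hypotheses that $G$ is self-similar and $\mathbb EG_1^2=1$. These are results about particular estimators. We know of no earlier determination of the best accuracy for $\mu$ over $\mathcal G$.

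To describe it, put
$$\gamma=1-\beta,\qquad p=\beta-\tfrac12,\qquad \kappa=\frac{\sin\pi p}{\pi}\,\mathrm B(1-p,1-p),\qquad V_0=\frac{C_\beta}{\kappa},$$
where $\mathrm B$ is the beta function. The number $V_0$ is the optimal variance constant when $\Psi=0$ (Norros et al., 1999). Let $q\in(0,1)$ be the root of
$$2^{4\gamma-1}\int_q^1\Big(\frac{1-y}{1+y}\Big)^{2\gamma}\frac{1+2\gamma y}{y^2}\,dy=\frac{V_0}{C'_\beta}. \tag{1.2}$$
It exists and is unique because the left side decreases from $\infty$ to $0$. Set
$$a=q^2,\qquad V=V_0\,\frac{(1+q)^{2\beta-1}}{(1-q)^{3-2\beta}}. \tag{1.3}$$
Define a weight $w$, equal to zero outside $(a,1)$, by
$$w(s)=\frac{q\,(1-s)^{-p}}{(1-q)^{1+2\gamma}\,\mathrm B(1-p,1-p)}\int_q^{\sqrt s}\frac{1+2\gamma y}{y^2(1+y)^{2\gamma}}\,(s-y^2)^{-p}\,dy,\qquad a<s<1. \tag{1.4}$$
We shall see that $w$ is a probability density. Our estimator is
$$\tilde\mu_T=\int_0^Tw_T(t)X_t\,dt,\qquad w_T(t)=T^{-1}w(t/T).$$
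It depends on neither $k$ nor $\Psi$, and it ignores the observations on $[0,aT]$.

If $k$ is known, one observes $Y_t=X_t+k\int_0^tX_s\,ds=k\mu t+G_t$. If the covariance of $G$ is known as well, the best variance of a linear unbiased estimator $\int f\,dY$ of $k\mu$ is
$$v_T(G)=\inf\Big\{\mathbb E\Big(\int_0^Tf\,dG\Big)^2:\ f\in L^2[0,T],\ \int_0^Tf=1\Big\}.$$
Our results are the following four theorems, in which $N$ is a standard normal variable.

**Theorem 1.2.** *We have $v_T(G)\le VT^{2\beta-2}$ for all $G\in\mathcal G$ and $T>0$. Up to equality in law, there is exactly one $G^*\in\mathcal G$ for which equality holds for all $T>0$. It is $\beta$-self-similar. Its remainder $\Psi^*$ is continuous on $(0,\infty)^2$ and satisfies $0\le\Psi^*(t,s)\le C'_\beta(ts)^{\beta-1}$, with equality on the right when $a\le s/t\le 1/a$.*

**Theorem 1.3.** *Let $k>0$, let $I$ be a compact interval of positive length, and let $\ell:[0,\infty)\to[0,\infty)$ be nondecreasing with at most polynomial growth. Then*
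$$\lim_{T\to\infty}\ \inf_{\bar\mu_T}\ \sup_{\mu\in I,\ G\in\mathcal G}\mathbb E\,\ell\big(kT^{1-\beta}|\bar\mu_T-\mu|\big)=\mathbb E\,\ell\big(\sqrt V\,|N|\big).$$
*The estimator $\tilde\mu_T$ attains this limit. The limit is unchanged if $\mathcal G$ is replaced by the single noise $G^*$.*

**Theorem 1.4.** *Let $k>0$. For all $G\in\mathcal G$ and $\mu\in\mathbb R$,*
$$\limsup_{T\to\infty}\frac{kT^{1-\beta}|\tilde\mu_T-\mu|}{\sqrt{2\log\log T}}\le\sqrt V\quad a.s. \tag{1.5}$$
*If $G=G^*$, then for every family of estimators $(\bar\mu_T)$ and Lebesgue-almost every $\mu$,*
$$\limsup_{T\to\infty,\ T\in\mathbb N}\frac{kT^{1-\beta}|\bar\mu_T-\mu|}{\sqrt{2\log\log T}}\ge\sqrt V\quad a.s. \tag{1.6}$$

**Theorem 1.5.** *Let $k>0$, and let $(\bar\mu_T)$ be any family of estimators, the same for all noises. Then there are $G\in\mathcal G$ and $\mu\in\mathbb R$ for which $T^{1-\beta}(\bar\mu_T-\mu)$ does not converge in law.*

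Thus the rate $T^{1-\beta}$ in Pei (2020) cannot be improved over $\mathcal G$, but the constant can. The worst-case mean squared error of the sample mean is always asymptotically larger than the minimax value. The ratio tends to $\beta^{-2}$, which can be close to $4$, as $C'_\beta/C_\beta\to\infty$ (Remark 4.2). Fractional Brownian motion alone gives only the lower bound $V_0$, and $V/V_0$ is unbounded.

Theorem 1.5 shows that the limit theorem stated in Pei (2020) needs an extra hypothesis on the noise, whatever estimator is used. This is so even if the limit law may depend on the noise. The exceptional null set in (1.6) is unavoidable, as constant estimators show.

Several ideas come from elsewhere. Seeking a saddle point is the method of Huber (1964) and of robust matched filtering (Kassam and Poor, 1985). The link between entrywise covariance errors and an $L^1$ penalty on the weights is used by Fan et al. (2012). We compute $w$ by balayage, as Benko et al. (2019) do for other external fields, and formula (3.3) is of the type found by Buyarov and Rakhmanov (1999). The construction of $G^*$ is analogous to the autoregressive extension of covariances (Burg, 1975). The main point here is that the extension stays inside the band allowed by Assumption 1.1. The necessity of iterated logarithms in sequential inference goes back to Farrell (1964). Theorem 1.5 is close in spirit to the fragility of long-run variance estimators shown by Müller (2007).

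Section 2 collects the tools. Section 3 constructs $w$ and $G^*$ and proves Theorem 1.2. Section 4 proves Theorems 1.3–1.5.

## 2 Preliminary

Note that $p,\gamma\in(0,1/2)$ and $2p+2\gamma=1$. The letter $C$ denotes constants that do not depend on $T$, $\mu$ or $G$.

Let $G^0$ be the noise with $\Psi=0$, a multiple of fractional Brownian motion. If $N$ is independent of $G^0$, then $\bar G_t=G^0_t+\sqrt{C'_\beta}\,Nt^\beta/\beta$ belongs to $\mathcal G$ and has covariance density
$$\bar\rho(t,s)=C_\beta|t-s|^{-2\gamma}+C'_\beta(ts)^{-\gamma}.$$
Hence the quadratic form $Q(f)=\int_0^\infty\!\int_0^\infty f(t)f(s)\bar\rho(t,s)\,dt\,ds$ is nonnegative and convex.

**Proposition 2.1.** *For $G\in\mathcal G$, the integral $G(f)=\int f\,dG$ extends from step functions to $L^2[0,T]$. It satisfies $\mathbb E[G(f)G(h)]=\iint f(t)h(s)\rho(t,s)\,dt\,ds$ and*
$$\mathbb E\,G(f)^2\le Q(|f|)\le CT^{2p}\|f\|_2^2. \tag{2.1}$$

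*Proof.* We have $|\rho|\le\bar\rho$. For the first term of $\bar\rho$, use $2|f(t)f(s)|\le f(t)^2+f(s)^2$ and $\int_0^T|t-s|^{-2\gamma}ds\le CT^{2p}$. For the second, use the Cauchy–Schwarz inequality. The extension follows by continuity. ∎

Write $Uf(t)=\int|t-s|^{-2\gamma}f(s)\,ds$. For $0<b<1$ let
$$e_b(s)=\frac{\sin\pi p}{\pi}\big((s-b)(1-s)\big)^{-p}\,\mathbf 1_{(b,1)}(s),\qquad \lambda_b(dx)=\frac{x^{\gamma-1}\big((b+x)(1+x)\big)^p}{\mathrm B(\gamma,\gamma)}\,dx\quad(x>0).$$
We use the classical formula of M. Riesz (see Landkof, 1972),
$$Ue_b(t)=1,\qquad b\le t\le1. \tag{2.2}$$
By an affine change of variable, the analogous formula holds on every compact interval.

**Lemma 2.2.** *For $0<b<1$, $x>0$ and $t\in[b,1]$,*
$$U\Big[\frac{e_b}{\cdot+x}\Big](t)=\big((b+x)(1+x)\big)^{-p}(t+x)^{-2\gamma}. \tag{2.3}$$
*Moreover,*
$$\int e_b(s)\,ds=\kappa(1-b)^{2\gamma},\qquad \int e_b(s)s^{-\gamma}ds=\kappa\,2^{2\gamma}(1-\sqrt b)^{2\gamma}, \tag{2.4}$$
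$$F(b):=\int\frac{\lambda_b(dx)}{b+x}=\frac1{\sqrt b}\Big(\frac{1+\sqrt b}{2}\Big)^{2p}. \tag{2.5}$$

*Proof.* Apply Riesz's formula on the interval $[(1+x)^{-1},(b+x)^{-1}]$ at the point $(t+x)^{-1}$, and write the integration variable as $(s+x)^{-1}$. This gives (2.3).

The first formula in (2.4) is a beta integral. In the second, substitute $s=1-(1-b)y$, and in (2.5) substitute $y=(1+x)^{-1}$. By Euler's integral, these two quantities equal
$$\kappa(1-b)^{2\gamma}\,{}_2F_1(\gamma,\gamma+\tfrac12;2\gamma+1;1-b)\qquad\text{and}\qquad{}_2F_1(\gamma,\gamma+\tfrac12;2\gamma;1-b).$$
By Olver et al. (2010, 15.4.17 and 15.4.18), the two hypergeometric functions are $((1+\sqrt b)/2)^{-2\gamma}$ and $b^{-1/2}((1+\sqrt b)/2)^{1-2\gamma}$, respectively. ∎

**Lemma 2.3.** *Let $\nu\ge0$ be integrable, zero on $(-\infty,0]$, and continuous and nonincreasing on $(0,\infty)$, with $\nu(0+)=\infty$.*

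*(i) There is a locally finite positive measure $r$ on $[0,\infty)$ with $r*\nu=1$ a.e. on $(0,\infty)$.*

*(ii) Let $f$ be locally integrable and zero on $(-\infty,0)$. If $\nu*f$ agrees a.e. with a nondecreasing function on $\mathbb R$, then $f\ge0$ a.e. In particular, $\nu*f=0$ a.e. implies $f=0$ a.e.*

*Proof.* The driftless subordinator whose Lévy measure has tail $\nu$ has Laplace exponent $\Phi(z)=z\int_0^\infty e^{-zv}\nu(v)\,dv$. Its potential measure $r$ has Laplace transform $1/\Phi$ (Bertoin, 1996, Section III.1). So $r*\nu$ has Laplace transform $1/z$, which proves (i).

For (ii), we have $\int_{-\infty}^xf=r*(\nu*f)(x)$ for a.e. $x$. Since $r$ is positive, the continuous function on the left is nondecreasing. For the last assertion, apply this to $f$ and $-f$. ∎

## 3 The saddle point

### 3.1 The optimal weight

For $0<b<1$ define
$$u_b(s)=e_b(s)\int\Big(\frac1{b+x}-\frac1{s+x}\Big)\lambda_b(dx).$$
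Explicitly, for $b<s<1$,
$$u_b(s)=\frac{\sin\pi p}{\pi\,\mathrm B(\gamma,\gamma)}\,(1-s)^{-p}\int_0^\infty\frac{(s-b)^{1-p}(b+x)^{p-1}}{s+x}\,x^{\gamma-1}(1+x)^p\,dx. \tag{3.1}$$
Since $\int_0^\infty x^{\gamma-1}(t+x)^{-2\gamma}dx=\mathrm B(\gamma,\gamma)t^{-\gamma}$, formulas (2.2) and (2.3) give
$$Uu_b(t)+t^{-\gamma}=F(b),\qquad b\le t\le1. \tag{3.2}$$

**Lemma 3.1.** *We have*
$$u_b=\int_b^1(-F'(c))\,e_c\,dc. \tag{3.3}$$
*With $M=\int u_a$, we have $w=u_a/M$, $\ \int u_a(s)s^{-\gamma}ds=C_\beta/C'_\beta$ and $V=C_\beta F(a)/M$.*

*Proof.* For $b<s$,
$$\partial_b\big[(s-b)^{1-p}(b+x)^{p-1}\big]=(p-1)(s-b)^{-p}(b+x)^{p-2}(s+x).$$
Comparing (3.1) with the integral that defines $F$, we obtain $\partial_bu_b(s)=F'(b)e_b(s)$. Also $u_b(s)\to0$ as $b\uparrow s$. This proves (3.3).

By (2.5), under the substitution $c=y^2$,
$$-F'(c)\,dc=2^{2\gamma-1}\frac{1+2\gamma y}{y^2(1+y)^{2\gamma}}\,dy.$$
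Integrating (3.3) with the help of (2.4), we find
$$M=\kappa2^{2\gamma-1}\int_q^1(1-y)^{2\gamma}\frac{1+2\gamma y}{y^2}\,dy=\kappa2^{2\gamma-1}\frac{(1-q)^{1+2\gamma}}{q}$$
and, by (1.2),
$$\int u_a(s)s^{-\gamma}ds=\kappa2^{4\gamma-1}\int_q^1\Big(\frac{1-y}{1+y}\Big)^{2\gamma}\frac{1+2\gamma y}{y^2}\,dy=\frac{\kappa V_0}{C'_\beta}=\frac{C_\beta}{C'_\beta}.$$
Dividing (3.3) with $b=a$ by $M$ gives (1.4). Dividing $C_\beta F(a)$ by $M$ gives (1.3). ∎

**Proposition 3.2.** *The function $P(s)=\int_0^1w(t)\bar\rho(t,s)\,dt$ equals $V$ on $[a,1]$ and exceeds $V$ on $(0,a)$. It is continuously differentiable and nonincreasing on $(0,1)$. In particular, $Q(w)=V$.*

*Proof.* By Lemma 3.1, $P(s)=C_\beta M^{-1}\big(Uu_a(s)+s^{-\gamma}\big)$. So (3.2) gives $P=V$ on $[a,1]$, and $Q(w)=\int wP=V$.

Let $s<a$. By (3.3), $u_s-u_a=\int_s^a(-F'(c))e_c\,dc$. Using (3.2) with $b=t=s$, we obtain
$$P(s)-V=\frac{C_\beta}{M}\int_s^a(-F'(c))\big(1-Ue_c(s)\big)\,dc.$$
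Here $Ue_c(s)=\varphi\big((c-s)/(1-c)\big)$, where
$$\varphi(z)=\frac{\sin\pi p}{\pi}\int_0^1(z+y)^{-2\gamma}\big(y(1-y)\big)^{-p}dy.$$
The function $\varphi$ is continuous and strictly decreasing on $[0,\infty)$, with $\varphi(0)=1$. Therefore $P(s)>V$, and $P(s)-V=o(a-s)$ as $s\uparrow a$.

On $(0,a)$ the function $P$ is smooth and convex, because $\bar\rho(t,\cdot)$ is so for each $t>a$. It follows that $P'(s)$ increases to $0$ as $s\uparrow a$. ∎

We now pass to logarithmic time. Put $L=\log(1/a)$ and
$$\nu(v)=e^{-2pv}w(e^{-v})\quad(v>0),\qquad \nu(v)=0\quad(v\le0).$$

**Lemma 3.3.** *The function $\nu$ is continuous and nonincreasing on $(0,\infty)$, positive on $(0,L)$ and zero on $[L,\infty)$. The product $v^p\nu(v)$ has a finite positive limit as $v\downarrow0$. In particular, $w$ and $\nu$ are square integrable, and Lemma 2.3 applies to $\nu$.*

*Proof.* By (3.1), on $(a,1)$ the function $s^{2p}w(s)$ is a positive mixture over $x>0$ of the functions
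$$(1-s)^{-p}\;s^p\,\Big(1-\frac as\Big)^{1-p}\frac{s}{s+x}.$$
Each factor increases with $s$, so $\nu$ is nonincreasing. The other assertions are read off from (3.1). ∎

### 3.2 The least favourable noise

By Proposition 3.2 and (2.1), no noise in $\mathcal G$ gives $G(w)$ a variance above $V$. We need a noise against which no other weight does better. The noise $\bar G$ does not qualify, because $P$ is not constant on $(0,1)$. We shall lower $\bar\rho$ away from the diagonal so that the analogue of $P$ becomes constant.

A kernel homogeneous of degree $-2\gamma$ can be written as $\rho(t,s)=t^{-2\gamma}H(\log(t/s))$. It is symmetric if and only if
$$H(-x)=e^{-2\gamma x}H(x). \tag{3.4}$$
The substitution $t=e^{-v}$ gives
$$\int_0^1w(t)\rho(t,e^{-x})\,dt=\nu*H(x). \tag{3.5}$$
The kernels of $G^0$ and $\bar G$ correspond to
$$H_0(x)=C_\beta|1-e^{-x}|^{-2\gamma},\qquad \bar H(x)=H_0(x)+C'_\beta e^{\gamma x}.$$

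Let $g(x)=P(e^{-x})-V$ for $x>0$, and $g(x)=0$ otherwise. By Proposition 3.2, $g$ is continuously differentiable, $g'\ge0$, and $g=0$ on $(-\infty,L]$. With $r$ from Lemma 2.3, put $D=r*g'$. Then $D$ is continuous and nonnegative, it vanishes on $(-\infty,L]$, and $\nu*D=g$. Define
$$H=\bar H-D\quad\text{on }(0,\infty),$$
extend $H$ to $(-\infty,0)$ by (3.4), and set $\rho^*(t,s)=t^{-2\gamma}H(\log(t/s))$.

Since $\bar H$ also satisfies (3.4), we have $H=\bar H$ on $[-L,L]\setminus\{0\}$. As $\nu$ is supported in $[0,L]$, formula (3.5) yields
$$\nu*H(x)=P(e^{-x})-g(x)=V,\qquad x>0. \tag{3.6}$$

**Proposition 3.4.** *We have $H_0\le H\le\bar H$.*

*Proof.* By (3.4) it suffices to consider $x>0$. The upper bound holds because $D\ge0$, and the lower bound is clear on $(0,L]$.

Put $c=H_0(L)$ and
$$f_1=(H-c)\mathbf 1_{(0,L]},\qquad f_2=(H-c)\mathbf 1_{(L,\infty)}.$$
Since $H_0$ decreases on $(0,\infty)$, we have $f_1\ge0$. For $x\ge L$, equation (3.6) reads
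$$\nu*f_2(x)=V-c\|\nu\|_1-\int_0^L\nu(x-y)f_1(y)\,dy.$$
By Lemma 3.3 the right side is nondecreasing in $x\ge L$. Also $\nu*f_2=0$ on $(-\infty,L]$. Lemma 2.3(ii) and continuity give $f_2\ge0$. Hence $H(x)\ge H_0(L)\ge H_0(x)$ for $x>L$. ∎

**Proposition 3.5.** *The kernel $\rho^*$ is the covariance density of a $\beta$-self-similar noise $G^*\in\mathcal G$. For all $T>0$ and $f\in L^2[0,T]$,*
$$\mathbb E\big[G^*(w_T)G^*(f)\big]=VT^{-2\gamma}\int_0^Tf. \tag{3.7}$$

*Proof.* The function $K(x)=e^{-\gamma x}H(x)$ is even and positive, and $\rho^*(t,s)=(ts)^{-\gamma}K(\log(t/s))$. It is locally integrable because $2\gamma<1$. For $x\ge L$, equation (3.6) gives $\nu(L/2)\int_{x-L/2}^xH\le V$. Hence $K\in L^1(\mathbb R)$.

Put $\omega(v)=e^{-\gamma v}\nu(v)$. By (3.6), $\omega*K(x)=Ve^{-\gamma x}$ for $x>0$. Also $\int\omega(v)e^{-\gamma v}dv=\int w=1$. The function
$$A(x)=\iint\omega(v)\omega(v')K(x+v-v')\,dv\,dv'$$
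is even, and for $x>0$ it equals $\int\omega(v)Ve^{-\gamma(x+v)}dv=Ve^{-\gamma x}$. So $A(x)=Ve^{-\gamma|x|}$ for $x\ne0$. Taking Fourier transforms,
$$|\hat\omega(\xi)|^2\,\hat K(\xi)=\frac{2\gamma V}{\gamma^2+\xi^2}.$$
Thus $\hat K>0$ everywhere.

For a step function $f$ on $[0,T]$, the function $\phi(x)=e^{\beta x}f(e^x)$ belongs to $L^1\cap L^2$, and
$$\iint f(t)f(s)\rho^*(t,s)\,dt\,ds=\iint\phi(x)\phi(y)K(x-y)\,dx\,dy=\frac1{2\pi}\int\hat K|\hat\phi|^2\ge0.$$
So there is a centered Gaussian process $G^*$ with covariance density $\rho^*$. By Proposition 3.4, $0\le\Psi^*(t,s)\le C'_\beta(ts)^{-\gamma}$. This gives $\mathbb E(G^*_t-G^*_s)^2\le C|t-s|^{2\beta}$, so $G^*$ has a continuous version, which belongs to $\mathcal G$. It is self-similar because $\rho^*$ is homogeneous.

Finally, (3.5), (3.6) and scaling show that
$$\int_0^Tw_T(t)\rho^*(t,s)\,dt=VT^{-2\gamma},\qquad 0<s<T. \tag{3.8}$$
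This gives (3.7). ∎

*Proof of Theorem 1.2.* For every $G\in\mathcal G$,
$$v_T(G)\le\mathbb E\,G(w_T)^2\le Q(w_T)=VT^{-2\gamma}. \tag{3.9}$$
If $\int f=1$, then (3.7) and the Cauchy–Schwarz inequality give $\mathbb E\,G^*(f)^2\ge VT^{-2\gamma}$. So $G^*$ attains the bound for all $T$. The stated properties of $\Psi^*$ follow from the construction.

For uniqueness, suppose that $G\in\mathcal G$ attains the bound for all $T$, and let $\rho$ be its covariance density. Then both inequalities in (3.9) are equalities.

The second equality forces $\rho=\bar\rho$ a.e. on $(aT,T)^2$. Taking the union over rational $T$, we get $\rho=\rho^*$ a.e. on $\{a<s/t<1/a\}$.

The first equality says that $w_T$ is a minimizer. Hence $G(w_T)$ is orthogonal to $G(f)$ whenever $f\in L^2[0,T]$ and $\int f=0$. So $\rho$ also satisfies (3.8), for a.e. $s<T$.

For $s>0$ let
$$f_s(y)=e^{2\gamma y}(\rho-\rho^*)(se^y,s)\,\mathbf 1_{\{y>L\}}.$$
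Subtract the two versions of (3.8) and substitute $T=se^x$, $t=se^y$. We have $w_T(t)\,dt=\nu(x-y)e^{-2\gamma(x-y)}dy$, and for $x>0$ only values $y>-L$ occur. By Fubini's theorem, for a.e. $s$ we obtain $\nu*f_s=0$ a.e. Lemma 2.3(ii) gives $f_s=0$ a.e. By symmetry, $\rho=\rho^*$ a.e. ∎

## 4 Asymptotic optimality for $k>0$

### 4.1 The weighted mean

The solution of (1.1) is $X_t=\mu(1-e^{-kt})+Z_t$, where $Z_t=\int_0^te^{-k(t-s)}dG_s$. For $f\in L^2[0,T]$, extended by zero, Fubini's theorem gives
$$k\int_0^Tf(t)Z_t\,dt=G(\Pi f),\qquad \Pi f(s)=\int_0^\infty ke^{-kh}f(s+h)\,dh\quad(s\ge0). \tag{4.1}$$
Note that $\|\Pi f\|_2\le\|f\|_2$.

**Proposition 4.1.** *For all $G\in\mathcal G$, $\mu\in\mathbb R$ and $k,T>0$, the variable $\tilde\mu_T$ is Gaussian, and*
$$|\mathbb E\tilde\mu_T-\mu|\le|\mu|e^{-akT},\qquad k^2T^{2\gamma}\operatorname{Var}\tilde\mu_T\le V+\frac{C}{kT}.$$

*Proof.* The bias is $-\mu\int_a^1w(t)e^{-kTt}dt$, which gives the first bound.

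For $\varepsilon\ge0$ let $w^\varepsilon(s)=w(s+\varepsilon)\mathbf 1_{\{s>0\}}$. We claim that $Q(w^\varepsilon)\le V+C\varepsilon$. If $\varepsilon\le a/2$, the shift leaves the first term of $Q$ unchanged. For the second term,
$$\int w^\varepsilon(s)s^{-\gamma}ds=\int_a^1w(t)(t-\varepsilon)^{-\gamma}dt\le\int_a^1w(t)t^{-\gamma}dt+C\varepsilon.$$
If $\varepsilon>a/2$, then (2.1) gives $Q(w^\varepsilon)\le C\|w\|_2^2\le C\varepsilon$. This proves the claim.

By (4.1), (2.1), convexity of $Q$ and scaling,
$$k^2\operatorname{Var}\tilde\mu_T\le Q(\Pi w_T)\le T^{-2\gamma}\int_0^\infty ke^{-kh}Q(w^{h/T})\,dh\le T^{-2\gamma}\Big(V+\frac C{kT}\Big).\qquad∎$$

**Remark 4.2.** For the sample mean, (1.1) gives $\hat\mu_T-\mu=(G_T-X_T)/(kT)$. By the first inequality in (2.1), $\mathbb EX_T^2$ is bounded uniformly in $T$, $G\in\mathcal G$ and $\mu\in I$. The variance of $G_T$ is largest for $G=\bar G$. Hence
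$$\lim_{T\to\infty}\ \sup_{\mu\in I,\,G\in\mathcal G}k^2T^{2\gamma}\,\mathbb E(\hat\mu_T-\mu)^2=V_1:=Q(\mathbf 1_{[0,1]})=\frac{C_\beta}{\beta(2\beta-1)}+\frac{C'_\beta}{\beta^2}.$$
By Proposition 3.2,
$$V_1-V=Q(\mathbf 1_{[0,1]}-w)+2\int_0^a(P(s)-V)\,ds>0.$$
If $C'_\beta/C_\beta\to\infty$ with $\beta$ fixed, then $q\to1$, and (1.2) gives $V_0/C'_\beta\sim2^{2\gamma-1}(1-q)^{1+2\gamma}$. So $V\sim C'_\beta$ and $V_1/V\to\beta^{-2}$.

**Proposition 4.3.** *The bound (1.5) holds for all $G\in\mathcal G$, $\mu\in\mathbb R$ and $k>0$.*

*Proof.* The bias is exponentially small, so it suffices to study the continuous centered Gaussian process
$$\eta(x)=kT^\gamma(\tilde\mu_T-\mathbb E\tilde\mu_T),\qquad T=e^x,\quad x\ge0.$$
By Proposition 4.1, $\mathbb E\eta(x)^2\le V+Ce^{-x}$.

We have $T^\gamma w_T(t)=T^{-\gamma}t^{-2p}\nu(x-\log t)$. So for $0<h\le1$,
$$\eta(x+h)-e^{-\gamma h}\eta(x)=k(e^hT)^{-\gamma}\int_{aT}^{eT}t^{-2p}\big[\nu(x+h-\log t)-\nu(x-\log t)\big]Z_t\,dt.$$
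For $v>0$, monotonicity gives $(\nu(v)-\nu(v+h))^2\le\nu(v)^2-\nu(v+h)^2$. Hence, by Lemma 3.3,
$$\|\nu(\cdot+h)-\nu\|_{L^2(\mathbb R)}^2\le2\int_0^h\nu^2\le Ch^{2\gamma}.$$
By (4.1) and (2.1), the variance of $\eta(x+h)-e^{-\gamma h}\eta(x)$ is at most $CT^{-2\gamma}T^{2p}T^{1-4p}h^{2\gamma}=Ch^{2\gamma}$. Therefore $\mathbb E(\eta(x+h)-\eta(x))^2\le Ch^{2\gamma}$, uniformly in $x\ge0$.

Dudley's entropy bound and the Borell–TIS inequality (Adler and Taylor, 2007, Theorems 1.3.3 and 2.1.1) now give
$$\mathbb P\Big(\sup_{n\le x\le n+1}|\eta(x)|>C+z\Big)\le2\exp\Big(-\frac{z^2}{2(V+Ce^{-n})}\Big),\qquad z>0.$$
For $z=(1+\varepsilon)\sqrt{2V\log n}$ with $\varepsilon>0$, these probabilities are summable. The Borel–Cantelli lemma gives (1.5). ∎

### 4.2 Arbitrary estimators

Let $\mathcal F_T$ be the completed $\sigma$-field generated by $(X_t)_{t\le T}$.

**Lemma 4.4.** *Let $G=G^*$, and let $\mu$ be random with law $N(\mu_0,\tau^2)$, independent of $G^*$. Then the conditional law of $\mu$ given $\mathcal F_T$ is normal with variance*
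$$\sigma_T^2=\big(\tau^{-2}+k^2T^{2\gamma}/V\big)^{-1}.$$

*Proof.* The processes $X$ and $Y_t=k\mu t+G^*_t$ determine each other on $[0,T]$. The variable $S_T=k\mu+G^*(w_T)$ is $\mathcal F_T$-measurable, as one sees by approximating $w_T$ with step functions. So $\mathcal F_T$ is generated by $S_T$ and the process
$$Y_t-tS_T=G^*_t-tG^*(w_T),\qquad t\le T.$$
By (3.7), this process is uncorrelated with $G^*(w_T)$. Hence it is independent of $(\mu,S_T)$. It remains to condition $\mu$ on $S_T$, using $\mathbb E\,G^*(w_T)^2=VT^{-2\gamma}$. ∎

*Proof of Theorem 1.3.* By Proposition 4.1, the risk of $\tilde\mu_T$ is at most $\mathbb E\,\ell\big(\delta_T+(\sqrt V+\delta_T)|N|\big)$ for some $\delta_T\to0$, uniformly in $\mu\in I$ and $G\in\mathcal G$. A monotone function has only countably many discontinuities. So this bound tends to $\mathbb E\,\ell(\sqrt V|N|)$ by dominated convergence.

For the lower bound take $G=G^*$, and suppose first that $\ell$ is bounded. Apply Lemma 4.4 with $\mu_0$ the midpoint of $I$ and $\tau=T^{-\gamma/2}$. For every real $c$, the variable $|N+c|$ is stochastically at least as large as $|N|$. Conditioning on $\mathcal F_T$ therefore shows that every estimator satisfies
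$$\sup_{\mu\in I}\mathbb E\,\ell\big(kT^\gamma|\bar\mu_T-\mu|\big)\ge\mathbb E\,\ell\big(kT^\gamma\sigma_T|N|\big)-\|\ell\|_\infty\,\mathbb P(\mu_0+\tau N\notin I).$$
Since $kT^\gamma\sigma_T\to\sqrt V$ and $\tau\to0$, the right side tends to $\mathbb E\,\ell(\sqrt V|N|)$. For unbounded $\ell$, apply this to $\ell\wedge n$ and let $n\to\infty$. ∎

*Proof of Theorem 1.4.* By Proposition 4.3, only (1.6) remains. Let $\mu$ be standard normal and independent of $G^*$. Fix an integer $\theta\ge2$, and put
$$T_n=\theta^n,\qquad m_n=\mathbb E[\mu\mid\mathcal F_{T_n}],\qquad s_n^2=\sigma_{T_n}^2-\sigma_{T_{n+1}}^2.$$
By joint Gaussianity, $m_{n+1}-m_n$ has law $N(0,s_n^2)$ and is independent of $\mathcal F_{T_n}$. So the events
$$B_n=\big\{|m_{n+1}-\bar\mu_{T_n}|\ge s_n\sqrt{2\log n}\big\}\in\mathcal F_{T_{n+1}}$$
satisfy
$$\mathbb P(B_n\mid\mathcal F_{T_n})\ge\mathbb P\big(|N|\ge\sqrt{2\log n}\big)\sim\frac1{n\sqrt{\pi\log n}}.$$
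The sum of these bounds diverges. By Lévy's conditional Borel–Cantelli lemma, almost surely infinitely many $B_n$ occur.

By the ordinary Borel–Cantelli lemma, almost surely $|\mu-m_{n+1}|\le2\sigma_{T_{n+1}}\sqrt{2\log n}$ for all large $n$. We also have $kT_n^\gamma\sigma_{T_n}\to\sqrt V$ and $\log\log T_n\sim\log n$. Hence the upper limit in (1.6) is almost surely at least
$$\sqrt V\Big(\sqrt{1-\theta^{-2\gamma}}-2\theta^{-\gamma}\Big).$$
Letting $\theta\to\infty$ proves (1.6) under the joint law of $(\mu,G^*)$. By Fubini's theorem, it holds for almost every fixed $\mu$. ∎

*Proof of Theorem 1.5.* Suppose that $T^\gamma(\bar\mu_T-\mu)$ converges in law for all $\mu\in\mathbb R$ and $G\in\mathcal G$. Now let $\mu$ be standard normal and independent of the noise, and let $\Lambda_T(G)$ be the law of $kT^\gamma(\bar\mu_T-\mu)$. By dominated convergence for characteristic functions, $\Lambda_T(G)$ converges weakly to a probability law $\Lambda(G)$, for every $G\in\mathcal G$.

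Fix a continuous function $\chi$ on $[0,\infty)$ with $\mathbf 1_{[0,1]}\le\chi\le\mathbf 1_{[0,2]}$, and put $c^2=C'_\beta4^{-\gamma}(1-4^{-\gamma})$. Let $N_1,N_2,\dots$ be independent standard normal variables, independent of $G^0$. For times with $T_{j+1}\ge2T_j$, define
$$G^n_t=G^0_t+c\sum_{j=1}^nN_jT_j^{-\gamma}\int_0^t\chi(s/T_j)\,ds,\qquad 1\le n\le\infty.$$
These noises belong to $\mathcal G$, because their remainders satisfy
$$0\le\Psi(t,s)\le c^2\sum_{j:\,2T_j\ge t\vee s}T_j^{-2\gamma}\le C'_\beta(t\vee s)^{-2\gamma}\le C'_\beta(ts)^{-\gamma}.$$

We choose the times recursively, starting from $T_1=1$. Let $d$ be the bounded Lipschitz distance between laws. The times $T_1,\dots,T_n$ determine $G^n$. Choose $T_n'\ge T_n$ such that
$$d\big(\Lambda_T(G^n),\Lambda(G^n)\big)\le1/n\qquad\text{for all }T\ge T'_n, \tag{4.2}$$
and put $T_{n+1}=(n+1)T_n'$.

On $[0,T_{n+1}]$ we have $G^\infty_t=G^n_t+\zeta_nt$, where $\zeta_n=c\sum_{j>n}N_jT_j^{-\gamma}$ is independent of $(\mu,G^n)$. Since $T_{j+1}/T_j\to\infty$,
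$$(T_n')^{2\gamma}\,\mathbb E\zeta_n^2\to0,\qquad T_{n+1}^{2\gamma}\,\mathbb E\zeta_n^2\to c^2.$$
On this interval, the solution of (1.1) with mean $\mu$ and noise $G^\infty$ is also the solution with mean $\mu'=\mu+\zeta_n/k$ and noise $G^n$. Moreover,
$$kT^\gamma(\bar\mu_T-\mu)=kT^\gamma(\bar\mu_T-\mu')+T^\gamma\zeta_n.$$
The laws of $(\mu',\zeta_n,G^n)$ and $(\mu,\zeta_n,G^n)$ differ in total variation by at most $\mathbb E|\zeta_n|/k$, which tends to zero. Therefore
$$\sup_{T\le T_{n+1}}d\Big(\Lambda_T(G^\infty),\ \Lambda_T(G^n)*N\big(0,T^{2\gamma}\mathbb E\zeta_n^2\big)\Big)\to0. \tag{4.3}$$

Taking $T=T_n'$ in (4.2) and (4.3) shows that $\Lambda(G^n)\to\Lambda(G^\infty)$. Taking $T=T_{n+1}$ then gives
$$\Lambda(G^\infty)=\Lambda(G^\infty)*N(0,c^2).$$
This is impossible, because $c\neq0$ and a characteristic function does not vanish near the origin. ∎

## References

R. K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. *Ann. Statist.* 2:1095–1107, 1974.

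R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

D. Benko, P. Dragnev and R. Orive. On point-mass Riesz external fields on the real axis. arXiv:1905.03618, 2019.

J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

J. P. Burg. *Maximum Entropy Spectral Analysis*. PhD thesis, Stanford University, 1975.

V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sb. Math.* 190:791–802, 1999.

Y. Chen and Y. Cheng. The Berry-Esséen upper bounds of Vasicek model estimators. arXiv:2205.14632, 2022.

Y. Chen and H. Zhou. Parameter estimation for an Ornstein-Uhlenbeck process driven by a general Gaussian noise. *Acta Math. Sci.* 41:573–595, 2021. arXiv:2002.09641.

K. Chiba and T. Takabatake. Asymptotically efficient estimation of ergodic rough fractional Ornstein-Uhlenbeck process under continuous observations. arXiv:2204.03271, 2022.

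S. Douissi. Berry-Esséen bounds for fractional Vasicek-type processes: continuous and high-frequency regimes. arXiv:2611.23985, 2026.

J. Fan, J. Zhang and K. Yu. Vast portfolio selection with gross-exposure constraints. *J. Amer. Statist. Assoc.* 107:592–606, 2012.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35:36–72, 1964.

M. S. Ginovyan. Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705, 2026.

P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.* 35:73–101, 1964.

S. A. Kassam and H. V. Poor. Robust techniques for signal processing: a survey. *Proc. IEEE* 73:433–481, 1985.

N. S. Landkof. *Foundations of Modern Potential Theory*. Springer, 1972.

U. K. Müller. A theory of robust long-run variance estimation. *J. Econometrics* 141:1331–1352, 2007.

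I. Norros, E. Valkeila and J. Virtamo. An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions. *Bernoulli* 5:571–587, 1999.

F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

X. Pei. Parameter estimation for Vasicek model driven by a general Gaussian noise. arXiv:2009.09332, 2020.

A. Samarov and M. S. Taqqu. On the efficiency of the sample mean in long-memory noise. *J. Time Ser. Anal.* 9:191–200, 1988.

K. Tanaka, W. Xiao and J. Yu. Maximum likelihood estimation for the fractional Vasicek model. *Econometrics* 8(3):32, 2020.

O. Vasicek. An equilibrium characterization of the term structure. *J. Financial Econom.* 5:177–188, 1977.

W. Xiao and J. Yu. Asymptotic theory for estimating drift parameters in the fractional Vasicek model. *Econometric Theory* 35:198–231, 2019.
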